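# Worst-Case Recovery Time for Safe Reinforcement Learning with a Linear Nominal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian exploration can satisfy a joint chance constraint at every time if a backup controller returns the state to the constraint polytope within a known number $\tau$ of steps. We ask how large $\tau$ must be when the prior knowledge consists of a controllable linear nominal model and bounds on its error. Without model error, $n$ steps suffice in dimension $n$. With model error, we show that it is undecidable whether a finite $\tau$ exists, even for one fixed system with a single unconstrained input and a scalar error. Whether safe Gaussian exploration can continue forever is undecidable as well. If recovery is possible and a tolerance $\delta$ is allowed, then $O(\delta^{-(n-m)})$ steps suffice with $m$ inputs. For $m=1$, we prove that this exponent is optimal up to an additive $O(\log n)$.

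## 1. Introduction

Reinforcement learning (RL) improves a policy by trying inputs whose effects are uncertain, and these inputs can violate state constraints. Okawa et al. (2020) limit this risk using a linear nominal model and bounds on its error. Their method adjusts the variance of a Gaussian policy inside the constraint set and switches to recovery inputs outside it. If recovery takes at most $\tau$ steps, a risk of $1-\eta^{1/\tau}$ per step gives constraint satisfaction with probability at least $\eta$ at every time.

The number $\tau$ thus determines how much exploration is allowed, but it enters as an assumption. In the example of that paper it equals the controllability index. This paper asks what the prior knowledge implies about $\tau$ in general: can it be computed, and how large can it be?

The problem looks benign, since the model is linear and controllable, the input is unconstrained, and all given sets are convex. However, the time at which the state returns may depend on the model error. We show that this freedom makes the existence of $\tau$ undecidable. We also show that a tolerance $\delta$ restores an explicit bound, and that the worst-case recovery time for one input is $\delta^{-(n-O(\log n))}$ as $\delta\to0$.

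Section 2 defines the recovery time. Section 3 presents the bounds, their consequence for exploration, and a comparison with earlier work. Section 4 gives a small example, and Section 5 concludes. The constructions are verified in the appendices.

## 2. Problem Formulation

Consider the system $x_{k+1}=f(x_k)+g(x_k)u_k$ with an observed state $x_k\in\mathbb R^n$, an input $u_k\in\mathbb R^m$, and unknown $f$ and $g$. The constraint set is $\mathcal X=\{x\mid Hx\preceq v\}$, where $H$ has rows $h_1^{\mathrm T},\dots,h_{n_c}^{\mathrm T}$. For a given $\eta\in(0.5,1)$, safety means
$$\Pr\{x_k\in\mathcal X\}\ge\eta\quad\text{for all }k\ge1. \tag{1}$$
Okawa et al. (2020) obtain (1) under the following conditions.

**Assumption 1.** A nominal model $(A,B)$ is known.

**Assumption 2.** For all $x$ and $u$, the error $f(x)+g(x)u-Ax-Bu$ lies in a known box $\mathcal E=\prod_i[-\bar e_i,\bar e_i]$.

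**Assumption 3.** $f(\mathcal X)\subset\mathcal X$.

**Assumption 4.** A known procedure brings every state outside $\mathcal X$ into $\mathcal X$ after at most $\tau$ steps.

**Assumption 5.** $h_j^{\mathrm T}B\ne0$ for all $j$.

The error is affine in $u$ and bounded, so Assumption 2 forces $g\equiv B$. Hence
$$x_{k+1}=Ax_k+Bu_k+e(x_k),\qquad e(x)\in\mathcal E. \tag{2}$$
We call any Borel function $e:\mathbb R^n\to\mathcal E$ a *plant*. A *law* selects each input deterministically from the states observed so far.

For a closed polyhedron $\mathcal Y$, the *recovery time* $\tau(\mathcal Y)$ is the least $\tau$ for which some law puts one of $x_0,\dots,x_\tau$ in $\mathcal Y$, for every plant and every $x_0$. We set $\tau(\mathcal Y)=\infty$ if there is none. Thus Assumption 4 can be guaranteed from Assumptions 1 and 2 exactly when $\tau(\mathcal X)<\infty$. Our goal is to bound $\tau(\mathcal X)$ and $\tau(\mathcal X_\delta)$, where
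$$\mathcal X_\delta:=\mathcal X+[-\delta,\delta]^n .$$
In statements about algorithms, all data are rational.

## 3. Main Result

We first prove the upper bound. We then construct constraints that force the model error to carry out a computation, which gives both the lower bound and undecidability.

### 3.1 Recovery with a tolerance

We use a backward recursion in the manner of Bertsekas and Rhodes (1971):
$$W_0=\mathcal Y,\qquad W_{j+1}=\mathcal Y\cup\{x\mid \exists u:\ Ax+Bu+\mathcal E\subset W_j\}.$$

**Lemma 1.** We have $\tau(\mathcal Y)\le j$ if and only if $W_j=\mathbb R^n$. In that case, some law succeeds within $j$ steps against every sequence of errors in $\mathcal E$. For given $j$ the condition is decidable. Moreover, $\tau(\mathcal Y)$ is unchanged if only smooth plants are allowed.

*Proof.* By induction, $W_j$ is a finite union of closed polyhedra. Indeed, $\{z\mid z+\mathcal E\subset W_j\}$ is closed and, by linear quantifier elimination, is a Boolean combination of half-spaces. It is therefore a finite union of closed polyhedra, and linear preimages and projections preserve this class. Quantifier elimination also decides whether $W_j=\mathbb R^n$. If so, the recursion supplies the required law.

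Conversely, let $x_0\notin W_j$ and fix a law. If $x_k\notin W_{j-k}$ and $k<j$, the errors $\epsilon_k$ that give $x_{k+1}\notin W_{j-k-1}$ form a nonempty relatively open subset of $\mathcal E$. If $\mathcal E=\{0\}$, the zero plant defeats the law. Otherwise this subset is infinite, so we can keep $x_0,\dots,x_j$ distinct. Bump functions with disjoint supports then give a smooth plant with $e(x_k)=\epsilon_k$. □

Let $(A,B)$ be controllable, with $\operatorname{rank}B=m$ and controllability index $\nu$. Changes of coordinates and a linear feedback bring it to the form of Brunovský (1970). In this form, $A$ is a direct sum of $m$ shift matrices of sizes at most $\nu$, and $B$ feeds one input into the first coordinate of each. We measure $\delta$ in these coordinates. The set $\mathcal E$ becomes a parallelotope, which does not affect Lemma 1.

**Theorem 1.** Let $(A,B)$ have this form, and let $\mathcal X,\mathcal E\subset[-R,R]^n$. If $\tau(\mathcal X)<\infty$, then for every $\delta>0$,
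$$\tau(\mathcal X_\delta)\le \nu+\left\lceil 6\nu^2R/\delta\right\rceil^{\,n-m}. \tag{3}$$

*Proof.* Since $A^\nu=0$, every state at a time $k\ge\nu$ has the form
$$x_k=\sum_{i=0}^{\nu-1}A^iBu_{k-1-i}+\sum_{i=0}^{\nu-1}A^i\epsilon_{k-1-i}. \tag{4}$$
Each coordinate of the first sum is a single input component. Each coordinate of the second has modulus at most $\nu R$. Call an input *small* if its components have modulus at most $(\nu+1)R$.

Small inputs suffice for recovery. To see this, apply $\nu$ zero inputs and then run the law of Lemma 1 on a simulated copy driven by the observed errors. Apply the same inputs to the true system, replacing oversized components by zero. When the copy enters $\mathcal X$, no component appearing in (4) is oversized, so the two states coincide.

Let $\mathcal D\subset[-3\nu R,3\nu R]^n$ be the set of states (4) with small inputs. It is invariant under small inputs. For $z\in A\mathcal D$, let $r(z)\ge1$ be the least number of steps within which small inputs can force a subsequent state into $\mathcal X$, starting from a state with $Ax=z$. This number is finite. By its definition, there is a small input $u(z)$ such that every $\xi\in z+Bu(z)+\mathcal E$ satisfies $\xi\in\mathcal X$ or $r(A\xi)<r(z)$.

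The set $A\mathcal D$ lies in a coordinate subspace of dimension $n-m$. Partition it into at most $N=\lceil6\nu^2R/\delta\rceil^{n-m}$ cells of diameter at most $\delta/\nu$ in the maximum norm. Fix a minimizer of $r$ in each cell, and let $\pi$ map the cell to that point.

After $\nu$ zero inputs the state is in $\mathcal D$. Restart the clock, put $\xi_0=x_0$, and use
$$z_k=\pi(A\xi_k),\qquad u_k=u(z_k),\qquad \xi_{k+1}=z_k+Bu_k+\epsilon_k,$$
where $\epsilon_k=x_{k+1}-Ax_k-Bu_k$. Until some $\xi_k$ enters $\mathcal X$, the numbers $r(z_k)$ decrease strictly. No cell is used twice, so entry occurs within $N$ steps. Finally,
$$x_{k+1}-\xi_{k+1}=A(x_k-\xi_k)+(A\xi_k-z_k).$$
Together with $A^\nu=0$ and $\|A\|_\infty\le1$, this gives $\|x_k-\xi_k\|_\infty\le\delta$. □

**Remark 1.** Applying Lemma 1 to $\mathcal X_\delta$ with the horizon (3) gives a terminating algorithm. It either finds a recovery law for $\mathcal X_\delta$ or proves that none exists for $\mathcal X$.

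### 3.2 Constraints that force a long recovery

From now on we use the delay line with state $x=(w,y_0,\dots,y_\ell)$ and dynamics
$$w^+=u,\qquad y_0^+=w+e(x),\qquad y_i^+=y_{i-1}\quad(1\le i\le\ell),\qquad |e(x)|\le1. \tag{5}$$
It is in Brunovský form with $m=1$ and $n=\nu=\ell+2$.

A *program* with $d\ge1$ registers consists of a finite set of instructions, a successor relation $\to$, a start instruction $\gamma_0$ without predecessors, and a number $\theta\in(0,1]$. Each instruction $\gamma\ne\gamma_0$ has two parts:

- a *guard* $\psi_\gamma(t)$, equal to $1$ or to $\pm t_i+\alpha'$ for some $i$, with $|\alpha'|\le1$;
- an *update* $\phi_\gamma(t)$, each coordinate of which has the form $\phi_{\gamma,i}(t_i)=\alpha t_i+\alpha'$, with its own constants $\alpha\in[1/2,2]$ and $|\alpha'|\le1$.

A *run* of length $T\le\infty$ is a path $\gamma_0\to\gamma_1\to\cdots$ of $T$ steps, together with vectors $t^j\in\mathbb R^d$, such that $t^0\in[0,\theta)^d$ and
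$$\psi_{\gamma_j}(t^{j-1})>0,\qquad 0\le t^j<\phi_{\gamma_j}(t^{j-1}). \tag{6}$$
Vector inequalities are read coordinatewise. The run has *margin* $\mu\in[0,\theta)$ if $t^0=0$ and every strict inequality in (6) has slack greater than $\mu$.

The program is *proper* if $\phi_\gamma(t^T)\le1$ whenever $t^T$ ends a finite run, $\gamma$ is a successor of its last instruction, and $\psi_\gamma(t^T)>0$.

**Lemma 2.** Consider a proper program with $d$ registers and at most $2^q$ instructions, and let $n=d+4q+11$. One can compute a maximum $F$ of finitely many affine functions such that
$$\mathcal X=\{(w,y)\mid |w|+F(y)\le0\}$$
lies in $[-5,5]^n$, has $0$ in its interior, and satisfies Assumption 5. Its matrix $H$ does not depend on $\theta$ or on the constant terms $\alpha'$. For the system (5), the following hold.

(a) If there is no run of length $T<\infty$, the inputs $4,0,0,\dots$ put the state in $\mathcal X$ at some time between $\ell+2$ and $(T+1)\ell+2$. This holds for every initial state and every error sequence.

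(b) Suppose that a run of length $T\le\infty$ has margin $\mu$, and put $\delta=\mu/(10n)$. Then there is a plant for which every trajectory starting with $|w|>1+\delta$ stays outside $\mathcal X_\delta$ at all times $k\le T$, whatever the inputs.

The proof is in Appendix A. To keep the state outside $\mathcal X$, the error must violate one inequality at each step, and each inequality checks one symbol of a written run. The controller gains nothing by interfering, because a nonzero input lets the error start the run again.

**Theorem 2.** Let $n\ge52$ and $0<\delta\le1/(5120n^2)$. For the system (5), there is a polytope $\mathcal X\subset[-5,5]^n$ satisfying Assumption 5 such that $\tau(\mathcal X)<\infty$ and
$$\tau(\mathcal X_\delta)\ge\left(\frac1{2560\,n^2\,\delta\log_2(1/\delta)}\right)^{n-4\lceil\log_2n\rceil-27}. \tag{7}$$

For comparison, (3) gives $\tau(\mathcal X_\delta)\le n+\lceil30n^2/\delta\rceil^{n-1}$ for these data.

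*Proof.* Put $q=\lceil\log_2n\rceil+3$ and $D=n-4q-15\ge1$. Let $b\ge2$ be the largest integer with $\delta\le2^{-b}/(640bn^2)$.

Proposition 2 in Appendix B gives a proper program with $D+4$ registers and $7D+2\le2^q$ instructions. Its runs have bounded length, and one run of length at least $2^{(b-1)D}$ has margin $2^{-b}/(64bD)\ge10n\delta$. Lemma 2 yields $\tau(\mathcal X)<\infty$ and $\tau(\mathcal X_\delta)\ge2^{(b-1)D}$.

Maximality of $b$ gives $2^{b-1}>1/(2560(b+1)n^2\delta)$. Since $b+1\le\log_2(1/\delta)$, we obtain (7). □

**Theorem 3.** For the system (5) with $n=51$, there is a fixed matrix $H$ satisfying Assumption 5 such that it is undecidable, given $v$, whether $\tau(\mathcal X)<\infty$. No algorithm can even distinguish the following two cases.

(i) The inputs $4,0,0,\dots$ recover every state, for every plant, within a common finite time.

(ii) For some plant, no input sequence leads from any state with $|w|>1$ to $\mathcal X$.

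Consequently, no computable function of $v$ bounds the finite values of $\tau(\mathcal X)$.

*Proof.* Korec (1996) constructed a universal machine with 8 counters and 22 lines, apart from halting. Each line either increments a counter, or branches on whether a counter is zero and decrements it if it is not. It is undecidable whether this machine halts from given initial counter contents.

Proposition 1 in Appendix B converts the machine into a proper program with 16 registers and at most $46\le2^6$ instructions. The initial contents affect only $\theta$ and constant terms. Lemma 2 therefore gives a fixed $H$ with $n=16+24+11=51$. If the machine halts, part (a) gives (i). Otherwise, part (b) with $\mu=0$ gives (ii). A computable bound would decide between the two cases by Lemma 1. □

### 3.3 Consequence for safe exploration

One might hope to avoid Assumption 4 with a different exploration method. Say that a randomized controller *keeps exploring* if there is $\sigma>0$ such that, almost surely, it draws infinitely many inputs from normal distributions with standard deviation at least $\sigma$. The means and variances may depend on the past.

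**Theorem 4.** Fix $\eta\in(0.5,1)$ and $x_0=0$. It is undecidable whether some controller keeps exploring and satisfies (1) for every plant obeying Assumption 3. This holds for $n=53$ and $m=1$, with Assumption 5 satisfied and with the nominal plant obeying Assumption 3.

*Proof.* Add to the instances of Theorem 3 two coordinates with $z_0^+=e'$ and $z_1^+=z_0$, where $|e'|\le1$ is a second error component. Choose $K>0$ with $F\le K/2$ on $[-6,6]^{\ell+1}$, and define $\mathcal X'$ by
$$|w|+F(y)+K(|z_0|+|z_1|-2)\le0,$$
$$|w|+\max\{\|y\|_\infty,\,4|z_0|,\,4|z_1|\}\le6 .$$
Every resulting linear inequality contains $\pm w$, so Assumption 5 holds. With zero input and zero error, the successor of a point of $\mathcal X'$ has $w=z_0=0$, $|z_1|\le3/2$ and $\|y\|_\infty\le6$. It therefore lies in $\mathcal X'$.

Suppose that the machine halts. After two steps we always have $|z_0|,|z_1|\le1$, so Lemma 2(a) gives recovery to $\mathcal X'$ within some time $\tau$. Use this recovery outside $\mathcal X'$. Inside, draw a standard normal input with probability $(1-\eta)/\tau$, and otherwise use zero. By Assumption 3, a violation at time $k$ requires a draw in one of the preceding $\tau$ steps. The union bound gives (1). The state visits $\mathcal X'$ infinitely often, so the controller keeps exploring.

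Suppose that the machine does not halt. Take zero error on $\mathcal X'$. Outside $\mathcal X'$, use the plant of Lemma 2(b) and $e'=1$. An input with $|u|>6$ violates the second defining inequality for the next two steps. From then on, by induction, $z_0=z_1=1$ and the first inequality is violated. A controller that keeps exploring almost surely produces such an input, since each draw does so with conditional probability at least $\Phi(-6/\sigma)$, where $\Phi$ is the standard normal distribution function. Hence the probability in (1) tends to zero. □

**Remark 2.** The standard deviation used by Okawa et al. (2020) is inversely proportional to
$$\Phi^{-1}\!\left(1-\frac{1-\eta^{1/\tau}}{n_c}\right)\le\sqrt{2\ln\frac{n_c\tau}{1-\eta}}\,.$$
Suppose that their constraint set contains $\mathcal Y_\delta$ for a polytope $\mathcal Y$ satisfying the hypotheses of Theorem 1. Then one can take $\ln\tau\le(n-m)\ln(1/\delta)+O(1)$ as $\delta\to0$. Long recovery thus has only a mild effect on the permitted standard deviation.

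### 3.4 Comparison with related work

Okawa et al. (2022) give linear sufficient conditions for recovery at a prescribed time. Van Wijk et al. (2026) design filters that enforce return within a given horizon from a given backup controller. We instead study the best horizon over all laws.

Undecidability is known for the mortality of piecewise affine maps (Blondel et al., 2001). It is also known for linear reachability when the input set is a finite union of affine subspaces (Fijalkow et al., 2019), and for safety games in which a player chooses among finitely many polytopes (Le Roux et al., 2017). In each case, the dynamics or the moves contain a discrete choice. Our nominal system is a delay line with a free input, whose reachability problem is trivial. The difficulty comes from one bounded scalar error and one convex target. The one-step problem of verifying control invariance of a polytope is coNP-complete (Villanueva and Houska, 2026).

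It is well known that robustness can restore decidability (Asarin and Bouajjani, 2001; Blanc, 2026). Theorem 1 uses the familiar idea of a finite grid abstraction (Pola et al., 2008). Theorem 2 shows that linearity and convexity allow almost no improvement on the resulting exponent. To our knowledge, Theorems 2–4 are new. We borrow the affine encoding of stacks from Moore (1990), and the removal of cube vertices by linear cuts from Balas and Jeroslow (1972).

## 4. Illustrative Example

The following example shows why recovery at an unspecified time differs from recovery at a prescribed time. Let $y_0^+=u+e$ and $y_1^+=y_0$ with $|e|\le1$. For $0<a<2$, take
$$\mathcal X=\{(y_0,y_1)\mid |y_0|\le1,\ -a\le y_0-y_1\le2\}.$$

To guarantee membership at a prescribed time, the last input must be zero and the preceding $y_0$ must lie in $[-1,a-1]$. This interval is shorter than the range of the preceding error. No prescribed time works, although the controllability index is 2.

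Nevertheless, $u\equiv0$ recovers within $2+2/a$ steps. After two steps both coordinates lie in $[-1,1]$, and the state can remain outside $\mathcal X$ only if $y_0$ falls by more than $a$ at every step. The error is forced to count down. Lemma 2 replaces this countdown by an arbitrary program.

## 5. Conclusion and Future Work

We studied the recovery time on which safe exploration with a linear nominal model relies. Its finiteness is undecidable, and so is the possibility of safe Gaussian exploration that continues forever. With a tolerance $\delta$ and one input, its worst-case exponent in $1/\delta$ lies between $n-O(\log n)$ and $n-1$.

These are worst-case results, and the polytopes in Theorem 2 depend on $\delta$. The remaining logarithmic gap and the least dimension for undecidability are open. A known Lipschitz constant for the error would change the problem, since our lower bounds allow arbitrarily steep plants.

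## References

- Asarin, E. and Bouajjani, A. (2001). Perturbed Turing machines and hybrid systems. *LICS*.
- Balas, E. and Jeroslow, R. (1972). Canonical cuts on the unit hypercube. *SIAM J. Appl. Math.*, 23.
- Bertsekas, D.P. and Rhodes, I.B. (1971). On the minimax reachability of target sets and target tubes. *Automatica*, 7.
- Blanc, M. (2026). PSPACE-completeness of the reachability relation of robust dynamical systems. arXiv:2610.26206.
- Blondel, V.D., Bournez, O., Koiran, P., Papadimitriou, C.H., and Tsitsiklis, J.N. (2001). Deciding stability and mortality of piecewise affine dynamical systems. *Theoret. Comput. Sci.*, 255.
- Brunovský, P. (1970). A classification of linear controllable systems. *Kybernetika*, 6.
- Fijalkow, N., Ouaknine, J., Pouly, A., Sousa-Pinto, J., and Worrell, J. (2019). On the decidability of reachability in linear time-invariant systems. *HSCC*. arXiv:1802.06575.
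- Korec, I. (1996). Small universal register machines. *Theoret. Comput. Sci.*, 168.
- Le Roux, S., Pauly, A., and Raskin, J.-F. (2017). Minkowski games. *STACS*. arXiv:1609.07048.
- Moore, C. (1990). Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.*, 64.
- Okawa, Y., Sasaki, T., and Iwane, H. (2020). Automatic exploration process adjustment for safe reinforcement learning with joint chance constraint satisfaction. *IFAC World Congress*. arXiv:2103.03656.
- Okawa, Y., Sasaki, T., Yanami, H., and Namerikawa, T. (2022). Safe exploration method for reinforcement learning under existence of disturbance. *ECML PKDD*. arXiv:2209.15452.
- Pola, G., Girard, A., and Tabuada, P. (2008). Approximately bisimilar symbolic models for nonlinear control systems. *Automatica*, 44.
- van Wijk, D.E.J., Ong, P., Ames, A.D., and Burdick, J.W. (2026). Filtering for liveness: Recurrence via backup reachability control barrier functions. arXiv:2610.17337.
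- Villanueva, M.E. and Houska, B. (2026). Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773.

## Appendix A. Properties of the Constraint Polytope

This appendix proves Lemma 2.

### A.1 Construction

Give each instruction a distinct code $\langle\gamma\rangle=(a_1,+,a_2,+,\dots,a_q,+)$ with $a_i\in\{+,-\}$. Define its *block*, of length $\ell=d+4q+9$, by
$$\omega_\gamma=(+,-,-,+)\ \langle\gamma\rangle\ (+,-,-,-,+)\ \langle\gamma\rangle\ \underbrace{*\cdots*}_{d}.$$
We identify $\pm$ with $\pm1$. The $i$th star will hold the number $1-t_i$. The two words written out in parentheses are the *markers*.

Call a sign sequence *regular* if it is a prefix of a concatenation of blocks, with arbitrary code signs $a_i$ and with stars read as $+$. We use two facts.

- In a regular sequence, each marker occurs only at its own position modulo $\ell$. Indeed, all minus signs outside the markers are isolated.
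- Any $\ell-1$ consecutive symbols of a concatenation of blocks contain a whole marker. Indeed, the one omitted position modulo $\ell$ belongs to at most one marker.

For $\gamma\to\gamma'$ and $1\le p\le\ell$, let $P_i$, $0\le i<\ell$, be the symbol of $\omega_\gamma\omega_{\gamma'}$ at position $\ell+p-i$. Define the *check*
$$C_{\gamma,\gamma',p}(y)=G(y)-5\sum_{i<\ell,\ P_i\ne*}(1-P_iy_i),$$
where
$$G(y)=\begin{cases}\phi_{\gamma',i}(1-y_\ell)-(1-y_0), & p=\ell-d+i,\ 1\le i\le d,\\[2pt] \psi_{\gamma'}(1-y_{p+d-1},\dots,1-y_p)-(1+y_\ell), & p=2q+6,\\[2pt] 2-y_\ell, & \text{otherwise.}\end{cases}$$
Position $2q+6$ is the first minus sign of the second marker.

Let $Q_i$ be the symbol of $\omega_{\gamma_0}$ at position $\ell-i$, with stars read as $+$. The *initial check*, to which we assign $p=\ell$, is
$$C_0(y)=\theta-\sum_{i<\ell}(1-Q_iy_i).$$
Let $F$ be the maximum of all checks, of $|y_i|-1$ for $i<\ell$, and of $|y_\ell|-5$.

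Since $F\ge-1$, we have $|w|\le1$ on $\mathcal X$, and hence $\mathcal X\subset[-5,5]^n$. Also $F(0)<0$. Every linear inequality defining $\mathcal X$ contains $\pm w$, and $\theta$ and the constants $\alpha'$ affect only right-hand sides.

On the cube $[-1,1]^{\ell+1}$, we have $G\le5$, and all summands $1-P_iy_i$ are nonnegative. A positive check there implies
$$G(y)>0\quad\text{and}\quad P_iy_i>0\ \text{ whenever }P_i\ne*. \tag{8}$$
Likewise, $C_0(y)>0$ implies $0\le1-Q_iy_i<\theta$ for all $i<\ell$.

### A.2 Proof of part (a)

Apply $4,0,0,\dots$, and let $s_j$ be the value of $y_0$ at time $j+2$. Then $s_0\in[3,5]$ and $|s_j|\le1$ for $j\ge1$. At time $j+2$ with $j\ge\ell$, we have $w=0$ and $y_i=s_{j-i}$. If the state is then outside $\mathcal X$, some check is positive. Suppose that this happens for all $\ell\le j\le(T+1)\ell$. We construct a run of length $T$, with
$$t_i^r=1-s_{(r+1)\ell-d+i}\ge0.$$

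For $j=\ell$ we have $y_\ell\ge3$, so $G\le0$ in all three cases. In the first case this uses $\alpha\ge1/2$ and $\alpha'\le1$. Only $C_0$ can be positive. Hence $s_1,\dots,s_\ell$ have the signs of $\omega_{\gamma_0}$, and $t^0\in[0,\theta)^d$.

Now let $j>\ell$ lie in block $r\ge1$, with blocks numbered from zero. Assume that the signs of $s_1,\dots,s_{j-1}$ are regular, and that the completed blocks describe a run ending in $(\gamma_{r-1},t^{r-1})$. A positive check prescribes the signs of a whole marker among $y_1,\dots,y_{\ell-1}$. By the two facts above, its position satisfies $p\equiv j\pmod\ell$. We distinguish the positions.

1. If $p$ is not a star position, (8) shows that $s_j$ continues the regular sign sequence.
2. If in particular $p=2q+6$, the check covers the second code of block $r-1$ and the first code of block $r$. The latter thus names a successor $\gamma_r$ of $\gamma_{r-1}$. Since $G>0$ and $1+y_\ell\ge0$, we get $\psi_{\gamma_r}(t^{r-1})>0$.
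3. If $p=\ell-d+i$, the check covers both codes of block $r$, so both name $\gamma_r$. The check is not $C_0$, because $\gamma_r\ne\gamma_0$. Thus (8) and properness give $t_i^r<\phi_{\gamma_r,i}(t_i^{r-1})\le1$. In particular $s_j>0$, and the signs remain regular.

Induction gives a run of length $T$, contrary to the hypothesis. □

### A.3 Proof of part (b)

Concatenate the blocks of the given run, replacing the stars of block $r$ by the entries of $1-t^r$. This gives a sequence $s_1,s_2,\dots$ of length $J=(T+1)\ell$. By properness, $|s_j|\le1$.

Say that a state has *index* $j$, where $0\le j\le J$ is finite, if

- $|y_i-s_{j-i}|\le\delta$ for all $0\le i<\min\{j,\ell+1\}$, and
- $|y_j|>1+\delta$ in the case $j<\ell$.

A state with an index is outside $\mathcal X_\delta$. To prove this, let $\|y'-y\|_\infty\le\delta$. If $j<\ell$, then $|y_j'|>1$. If $j=\ell$, then $t^0=0$ gives $C_0(y')\ge\theta-2\ell\delta>0$.

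If $j>\ell$, evaluate the check belonging to position $j$ of the run at $(s_j,\dots,s_{j-\ell})$. Its sum vanishes and $G>\mu$. For $p=2q+6$ this uses $s_{j-\ell}=-1$. The check has Lipschitz constant at most $5\ell+3\le5n$ in the maximum norm, so its value at $y'$ exceeds $\mu-10n\delta=0$. In all cases $F(y')>0$.

Define a Borel plant as follows. If $|w|>\delta$, put $e(x)=\operatorname{sign}w$. If $|w|\le\delta$ and $x$ has least index $j<J$, put $e(x)=s_{j+1}$. Elsewhere put $e(x)=0$.

In the first case the next state has index $0$, and in the second it has index $j+1$. Both statements hold for every input. A state with $|w|>1+\delta$ is outside $\mathcal X_\delta$, and by induction its $k$th successor has an index at most $k-1$ for $1\le k\le J+1$. This proves (b). □

## Appendix B. Properties of Two Programs

Unmentioned registers have the identity update, and an omitted guard is $1$. We write a guard as an inequality, so that $t_i>1/2$ stands for $\psi=t_i-1/2$. For $\beta\in\{0,1\}$, put
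$$\mathrm{push}_\beta(t)=(\beta+t)/2,\qquad \mathrm{pop}_\beta(t)=2t-\beta.$$
Both programs begin with $\gamma_0\to\mathrm{load}$, whose update is $t\mapsto t+\bar t-\theta$ for a specified vector $\bar t$. Every run then satisfies $t^1<\bar t$.

**Proposition 1.** A machine with $k$ counters, $L$ lines and given initial contents can be converted into a proper program with $2k$ registers and at most $2L+2$ instructions. If the machine halts, the runs have bounded length. Otherwise there is an infinite run with margin $0$. The initial contents affect only $\theta$ and $\bar t$.

*Proof.* Represent a counter of value $c$ by registers $(a,a')$ with the upper bounds
$$(\bar a,\bar a')=(2^{-c},\ 1-2^{-c-1}).$$
Load these bounds for the initial contents. Take $\theta=2^{-N-2}$, where $N$ is the largest initial value.

An increment applies $(\mathrm{push}_0,\mathrm{push}_1)$ to $(a,a')$. A conditional line gives two instructions. Its zero branch has the guard $a>1/2$. Its decrement branch has the guard $a'>1/2$ and applies $(\mathrm{pop}_0,\mathrm{pop}_1)$. Successors follow the control flow of the machine, and halting has no instruction.

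The updates are increasing and map the bounds for the old counter values to those for the new values. Below these bounds, $a>1/2$ forces $c=0$, and $a'>1/2$ forces $c\ge1$. By induction, every run follows the true computation and stays below its bounds, which are at most $1$. The program is therefore proper, and its runs are bounded if the machine halts.

Otherwise, follow the computation with $t^0=0$ and, at step $j\ge1$,
$$(a,a')=(\bar a,\bar a')-\lambda_j2^{-c}(1,1),\qquad \lambda_j=\tfrac12-2^{-j-2}.$$
The load is valid because $\lambda_1>1/4$. Later updates hold strictly because $\lambda_j$ increases. Since $\lambda_j<1/2$, the registers are positive and the guard of the correct branch holds. □

The next program counts down a number with $D$ digits, each stored in one register. A positive margin makes every register lose value at each step, so the program repeatedly reads each digit bit by bit and rewrites it.

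**Proposition 2.** For integers $D\ge1$ and $b\ge2$, there is a proper program with $D+4$ registers and $7D+2$ instructions whose runs have bounded length. One of its runs has length at least $2^{(b-1)D}$ and margin $\mu=2^{-b}/(64bD)$.

*Proof.* Put $h=2^{-b}$, $\lambda=1/(b+2)\ge h$ and $\theta=\lambda/4$. The registers are digits $r_1,\dots,r_D$, a stack $(a,a')$ and a clock $(c,c')$. Load the bounds $1$ for each digit, $(1/2,1/2)$ for the stack, and $(\lambda,(b+1)\lambda)$ for the clock. For $1\le i\le D$ and $\beta\in\{0,1\}$, use the following instructions.

| Instruction | Guard | Update |
|---|---|---|
| $\mathrm{open}_i$ | $c'>b\lambda$ | average each of $a,a',c,c'$ with its loaded bound |
| $\mathrm{read}_{i,\beta}$ | $r_i>\frac12$ if $\beta=1$; $r_i<\frac12$ if $\beta=0$ | $\mathrm{pop}_\beta(r_i)$, $\mathrm{push}_\beta(a)$, $\mathrm{push}_{1-\beta}(a')$, $c+\lambda$, $c'-\lambda$ |
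| $\mathrm{turn}_i$ | $c>b\lambda$ | $\mathrm{push}_1(r_i)$ |
| $\mathrm{write}_{i,\beta}$ | $a>\frac12$ if $\beta=1$; $a'>\frac12$ if $\beta=0$ | $\mathrm{push}_\beta(r_i)$, $\mathrm{pop}_\beta(a)$, $\mathrm{pop}_{1-\beta}(a')$, $c-\lambda$, $c'+\lambda$ |
| $\mathrm{dec}_i$ | $c'>b\lambda$ | $r_i-h$, and $\mathrm{push}_1(r_l)$ for all $l>i$ |

*Pass* $i$ consists of $\mathrm{open}_i$, one or more reads, $\mathrm{turn}_i$, and one or more writes. After the load, the successor relation prescribes passes $1,\dots,D$, then any one $\mathrm{dec}_i$, then passes $1,\dots,D$ again, and so on.

*Properness.* Let $j$ be the number of reads minus the number of writes so far. Let $\beta_1,\dots,\beta_j$ be the bits read and not yet written back. We claim that after the load every run satisfies
$$r_l<1,\qquad c<(j+1)\lambda,\qquad c'<(b+1-j)\lambda,$$
$$a<\mathrm{push}_{\beta_j}\circ\cdots\circ\mathrm{push}_{\beta_1}(1/2),$$
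together with the same bound for $a'$ with complemented bits.

Under these bounds, the guard of a write forces $j\ge1$ and $\beta=\beta_j$. The condition $c'\ge0$ forces $j\le b$. The guard $c>b\lambda$ forces $j=b$, and $c'>b\lambda$ forces $j=0$. The guard of a read keeps the updated $r_i$ below $1$. With these facts, each row of the table preserves the bounds, which proves the claim. Every update with a positive guard is also at most $1$. This includes an attempted read at $j=b$, because $(b+2)\lambda=1$.

*Bounded length.* A completed pass has exactly $b$ reads, followed by a turn and $b$ writes of the same bits in reverse order. Let these bits, in the order read, be the binary expansion of $K$. Nonnegativity after the reads shows that $r_i>Kh$ before the pass. After the writes, $r_i<(K+1)h$.

No pass therefore increases any of the integers $\lfloor r_l/h\rfloor$. The instruction $\mathrm{dec}_i$ lowers the $i$th integer and raises no earlier one, so their vector decreases lexicographically. There are at most $2^{bD}$ decrements, and the run length is bounded.

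*A long run.* We first define reference values. They follow the updates with equality, except for these *resets*:

- The load sets every $r_l$ to $(1-h)/2$, and $\mathrm{dec}_i$ does so for $l>i$.
- The load and each open set $(a,a',c,c')=(\frac14,\frac14,\frac\lambda2,(b+\frac12)\lambda)$.
- $\mathrm{turn}_i$ sets $r_i=1/2$.

Each pass reads the $b$ leading bits of the reference digit and writes them back. Between passes, $r_l=(K_l+1/2)h$ for integers $0\le K_l<2^{b-1}$. Always decrement the last nonzero $K_i$. The vector $(K_1,\dots,K_D)$ then visits all its $2^{(b-1)D}$ values.

Assign each register a *scale* $\rho\ge h$. It is $2^jh$ for the digit being processed, $h$ for the other digits, $2^{-j}$ for the stack, and $\lambda$ for the clock. Reference digits and clock values lie in $(\mathbb Z_{\ge0}+1/2)\rho$, and reference stack values lie in $(\mathbb Z_{\ge0}+1/4)\rho$. Thus every reference value is at least $\rho/4$, and every guard used has slack at least $\rho/4$.

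The actual run starts at $t^0=0$ and uses the same instructions and resets. At every other update, it takes the updated value minus $2\mu$. The slope of such an update equals the ratio of the new scale to the old one. The deficit from the reference value, divided by $\rho$, therefore grows by at most $2\mu/h$ per step.

Each register is reset at least once every $D(2b+2)+1\le4bD$ steps. Its deficit is thus at most $8bD\mu\rho/h=\rho/8$. All registers remain positive, and all guards have slack at least $h/8>\mu$.

It remains to check the update inequalities at resets. Their slack is at least $\lambda/4$ at the load, $h/2$ at a decrement, and $3/16$ at a turn. At an open, it is at least $1/16$ for the stack and $3\lambda/16$ for the clock. All these numbers, and $\theta$, exceed $\mu$. □
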